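# When Can More Electric Vehicles Mean More Gasoline? A Classification for the Untolled Charging-and-Driving Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric Vehicles (EV) compete for roads with Gasoline Vehicles (GV), so electrification changes the routes of the remaining GV. In the game of Sohet, Hayel, Beaude and Jeandin it also changes the charging price, which is the average cost of a water-filling schedule. We ask when a larger EV share can increase the fuel burnt at Wardrop Equilibrium (WE). We assume that there are no tolls and that the first EV is cheaper per kilometre than a GV. The question is then settled for every directed network, with any number of Origin-Destination (O-D) pairs, and every nonzero nonflexible load. Fuel consumption is nonincreasing for all lengths, speed limits and capacities exactly when two conditions hold. First, the network is *quasi-parallel*, a property that can be checked in polynomial time. Second, the load makes the charging price increasing, or every route choice is binary. The worst-case increase is determined exactly. A five-arc network is immune at flat prices that differ from the GV cost per kilometre, but not under the water-filling price.

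## I. Introduction

### A. Motivation

Replacing a GV by an EV saves the fuel of one trip. But the new vehicle pays a different price per kilometre, so it may choose another route. It also adds to the charging need, which moves the price paid by all other EV and hence their routes. The remaining GV may then be pushed onto longer roads. It is natural to ask on which networks, and for which electricity loads, these indirect effects can never outweigh the direct saving.

### B. Game theory design

We use the nonatomic game of Sohet *et al.* [1]. Drivers minimize the sum of a time cost and an energy cost. An aggregator schedules the total charging need on top of a nonflexible load and bills electricity at its average cost. Travel demand is fixed, so any increase in fuel consumption is due to rerouting alone.

### C. Related works

Sohet *et al.* [1] prove that a WE exists and find the loads for which the charging price is increasing. They vary the EV share numerically on three parallel roads. Xu *et al.* [2] simulate the effect of this share on congestion in ten cities, at fixed prices.

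Several other paradoxes are known. Nagurney [3] gives examples in which improving a network raises emissions. Mehr and Horowitz [4] study when autonomous vehicles worsen delay. Mou and Qin [5] characterize paradoxes caused by capacity expansion in coupled power and road networks. Cominetti, Dose and Scarsini [6] study the monotonicity of equilibrium loads in the demands.

The closest topological results concern uniqueness. Milchtaich [7] shows that the two-way, two-terminal networks with unique flows for heterogeneous users are the series compositions of *nearly parallel* networks. Richman and Shimkin [8] find the same class for atomic users. Our treatment of a block as a set of parallel roads follows the idea of these works. For several O-D pairs, Meunier and Pradeau [9] settle uniqueness on rings. Their class differs from ours: a two-way ring with two O-D pairs always has unique flows, but it is not immune once their routes share an arc.

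To our knowledge, immunity of fuel consumption to electrification has not been characterized before. For the untolled game in which the first EV is cheaper per kilometre than a GV, the contributions are:

1. a classification of the immune pairs of a network and a load (Prop. 7). In every other case the paradox can be placed at any EV share in $(0,1)$, with all WE burning the same amount of fuel. In acyclic networks, and in networks with one O-D pair, it can be made to occur while EV remain cheaper per kilometre;
2. the exact worst-case increase in fuel between two shares (Prop. 8);
3. a five-arc network on which the paradox is created by the price feedback (Sec. V).

| Symbol | Meaning |
|---|---|
| $X$ | EV share |
| $\Pi$ | Polytope of feasible total arc flows |
| $M_e,\ M_g$ | Total distance driven by EV, by GV |
| $\theta,\ \theta_g$ | Energy price per kilometre for EV, for GV |
| $\Lambda(M_e)$ | Price per kilometre set by the aggregator |

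Sec. II defines the game and Sec. III describes the price. The classification is proved in Sec. IV and illustrated in Sec. V. Sec. VI concludes.

## II. A two-class routing game with an endogenous price

A *network* is a finite directed graph, possibly with parallel arcs, with O-D pairs $k$ and demands $D_k>0$ summing to 1. The routes $\mathcal R_k\neq\emptyset$ are all the simple directed paths joining pair $k$. Arcs on no route are deleted. Paths are identified with their arc sets and their incidence vectors.

Arc $a$ has length $l_a$ and travel time
$$d_a(x_a)=d_a^0\left[1+\alpha(x_a/C_a)^\beta\right].\tag{1}$$
The positive numbers $l_a,d_a^0,C_a$ are the *road parameters*. All other data are fixed: $\alpha>0$, $\beta>1$, the value of time $\tau>0$, the consumptions per kilometre $m_e,m_g>0$, and the fuel price $\lambda_g>0$. Put $\theta_g=m_g\lambda_g$.

Let $\Pi=\sum_kD_k\operatorname{conv}(\mathcal R_k)$, and let $\Pi(c)$ be the face of $\Pi$ on which $c\cdot y$ is minimal. It consists of the flows that use only cheapest routes for the arc costs $c$.

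**Definition 1.** A *state* at share $X\in[0,1]$ and price $\theta$ is a pair of arc flows with
$$x_e\in X\,\Pi\big(\tau d(x)+\theta l\big),\qquad x_g\in(1-X)\,\Pi\big(\tau d(x)+\theta_gl\big),\qquad x=x_e+x_g .$$
Write $M_e=l\cdot x_e$ and $M_g=l\cdot x_g$. A *WE* is a state with $\theta=\Lambda(M_e)$, where $\Lambda$ is defined in Sec. III.

States and WE exist, by minimizing Beckmann's function [10], [1, Props. 3 and 4]. For two states at the same share, adding the four optimality inequalities gives
$$\tau\sum_a\big(d_a(x_a)-d_a(x'_a)\big)(x_a-x'_a)+(\theta-\theta')(M_e-M'_e)\le0.\tag{2}$$

The fuel burnt is $m_gM_g$.

**Definition 2.** The network is *immune* if, for all road parameters and all $X<X'$, any WE at these shares satisfy $M'_g\le M_g$. It has a *paradox at* $X_0$ if there are road parameters such that, for $X$ near $X_0$, all WE have the same $M_g$ and this value is strictly increasing in $X$. The paradox is *below parity* if $\theta<\theta_g$ at these WE.

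## III. Charging price: the shape of the water-filling tariff

Fix $n\ge2$, coefficients $\eta_t>0$, and a nonflexible load $\ell_{0,t}\ge0$ on finitely many time slots, with $L_0=\sum_t\ell_{0,t}>0$. Following [1], let
$$V(L)=\min\Big\{\sum_t\eta_t(\ell_{0,t}+\ell_t)^n:\ \ell_t\ge0,\ \sum_t\ell_t=L\Big\},$$
$$\lambda_e(L)=\frac{V(L)}{L+L_0},\qquad \Lambda(M)=m_e\lambda_e(m_eM).$$
Throughout, the first EV is cheaper to drive than a GV:
$$\Lambda(0)<\theta_g.\tag{A}$$
The smoothness condition of [1, Prop. 2] can be written
$$\sum_t\eta_t\ell_{0,t}^n\ \le\ nL_0\min_t\eta_t\ell_{0,t}^{n-1}.\tag{S}$$
The next statement is essentially that result, in the form needed here.

**Proposition 1.** *The function $\Lambda$ is $C^1$ and tends to infinity. There is $\bar M\ge0$ with $\Lambda'<0$ on $[0,\bar M)$ and $\Lambda'>0$ on $(\bar M,\infty)$, and $\bar M=0$ if and only if (S) holds. There is $M^*>\bar M$ such that $\Lambda(M)-\theta_g$ has the sign of $M-M^*$.*

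*Proof.* For $L>0$, the derivative $V'(L)$ is the common marginal cost $\mu$ of the slots in use. It solves
$$\sum_t\Big((\mu/(n\eta_t))^{1/(n-1)}-\ell_{0,t}\Big)^+=L .$$
So $V'$ is continuous and increases strictly from $n\min_t\eta_t\ell_{0,t}^{n-1}$ to infinity. Hence $\lambda_e\to\infty$, and $(L+L_0)^2\lambda_e'=(L+L_0)V'-V$ is strictly increasing. Its value at $0$ is nonnegative exactly under (S). The last claim follows from (A). ∎

Note that if all feasible values of $M_e$ at some share are at least $\bar M$, then (2) shows that all WE at that share have the same $x$ and $M_e$. They then have the same $M_g=l\cdot x-M_e$.

## IV. Fuel consumption at equilibrium

### A. Quasi-parallel networks

Consider the nodes common to all routes of an O-D pair. All routes visit them in the same order, and the routes are exactly the concatenations of arbitrary simple paths between consecutive common nodes. Indeed, if either fact failed, splicing paths would give a route that avoids a common node.

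The set of simple paths between two consecutive common nodes is called a *block* if it has at least two elements. Several O-D pairs may have the same block $H$, and $D_H$ denotes their total demand. Thus
$$\Pi=\text{constant}+\sum_HD_H\operatorname{conv}(H).\tag{3}$$
By Menger's theorem, each block has two paths with no common arc or interior node. Their union contains no other path of the block.

**Definition 3.** A network is *quasi-parallel* if

1. in each block, no arc is both used by at least two paths and avoided by at least two paths;
2. distinct blocks have no arc in common.

Parallel roads are quasi-parallel, and so is the one-way Wheatstone network of Braess's paradox.

In a quasi-parallel network, every path of a block has a *private* arc, used by no other path of the block. This is clear if the block consists of two disjoint paths $A,B$. A third path $r$ has an arc outside $A\cup B$, which is private by condition 1. In that case any arc of $A\setminus r$ is avoided by $r$ and $B$, so it is private to $A$, and likewise for $B$. Each non-private arc is avoided by exactly one path.

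Such a block has at most as many paths as arcs. Definition 3 can therefore be tested in polynomial time, by listing paths with Yen's algorithm [11] and stopping if that number is exceeded.

### B. Conditions that guarantee immunity

At price $\theta=\theta_g$ the two classes face the same costs. The total flow is then the unique single-class equilibrium, whatever the share. Let $M^0$ be its total distance.

**Proposition 2.** *In a quasi-parallel network, consider states at $(X,\theta)$ and $(X',\theta')$ with $X\le X'$.*

*(a) If $\theta\le\theta'<\theta_g$ or $\theta_g<\theta\le\theta'$, then $M'_g\le M_g$. If every block has two paths, this also holds whenever $\theta,\theta'<\theta_g$.*

*(b) If $\theta'<\theta$, then $M'_e\ge M_e$.*

*(c) $M_e+M_g\ge M^0$ if $\theta\le\theta_g$, and $M_e+M_g\le M^0$ if $\theta\ge\theta_g$.*

*Proof.* The constant term in (3) is split between the classes in proportion to their shares. For (a) and (c) it therefore suffices to treat one block $H$.

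Let $f_r$ be the total flow on path $r\in H$ and $l_r$ its length. Up to a constant background flow, an arc private to $r$ carries $f_r$, and a non-private arc avoided by $r$ carries $D_H-f_r$. Subtract from the time cost of each path the sum of the time costs of all non-private arcs. What remains for $r$ is a strictly increasing function $\psi_r(f_r)$ of its own flow.

Define
$$h_e(z)=\min_r\big(\psi_r(f_r)+\theta l_r\big)-\theta z,\qquad h_g(z)=\min_r\big(\psi_r(f_r)+\theta_gl_r\big)-\theta_gz,$$
and $h=\max(h_e,h_g)$. Then $\psi_r(f_r)\ge h(l_r)$ for all $r$. If class $s$ uses $r$, then $\psi_r(f_r)=h_s(l_r)=h(l_r)$.

Let $e(z)$, $g(z)$ and $F(z)=e(z)+g(z)$ be the EV, GV and total flows on paths of length $z$. For any two states,
$$F'(z)>F(z)\ \Longrightarrow\ h'(z)>h(z),\tag{4}$$
where primes refer to the second state. Indeed, some path of length $z$ has $f'_r>f_r$, so $h'(z)=\psi_r(f'_r)>\psi_r(f_r)\ge h(z)$.

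(a) We claim that there are no lengths $z_1<z_2$ with $g'(z_1)<g(z_1)$ and $g'(z_2)>g(z_2)$. Suppose there are, and first let $\theta\le\theta'<\theta_g$.

The function $h'_g-h'_e$ is strictly decreasing and is nonnegative at $z_2$. So $h'=h'_g$ for $z\le z_2$, and $e'(z_1)=0$. Thus $F'(z_1)<F(z_1)$, and (4) gives $h'_g(z_1)<h(z_1)=h_g(z_1)$. The two GV lines are parallel, so $h'_g<h_g$ everywhere. Hence $h'<h$ for $z\le z_2$.

By (4), $F'(z_2)\le F(z_2)$, which forces $e(z_2)>0$. Then $h'_e(z_2)<h(z_2)=h_e(z_2)$. Since $\theta\le\theta'$, we get $h'_e<h_e$ for $z\ge z_2$. So $h'<h$ everywhere, and $F'\le F$ with strict inequality at $z_1$. This is impossible, as both sum to $D_H$.

The hypothesis $\theta\le\theta'$ was used only for lengths above $z_2$, and a block with two paths has none. The case $\theta_g<\theta\le\theta'$ follows by negating lengths and prices and exchanging the states, since the shares played no role in the claim.

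Let $z^*$ be the largest length with $g'>g$, or $0$ if there is none. The claim gives $(z-z^*)(g'(z)-g(z))\le0$ for all $z$. Therefore
$$\sum_zz\,(g'(z)-g(z))\le z^*(X-X')D_H\le0 .$$

(b) Choose $\hat\theta\in(\theta',\theta)$ different from $\theta_g$. By (2), lowering the price at a fixed share cannot lower $M_e$. By (a) with the two classes exchanged, raising the share at the fixed price $\hat\theta$ cannot lower it either. Apply this along $(X,\theta)$, $(X,\hat\theta)$, $(X',\hat\theta)$, $(X',\theta')$.

(c) Let $h^0,F^0$ come from a state at price $\theta_g$. If $\theta\le\theta_g$, then $h-h^0$ is nondecreasing. By (4), once $F>F^0$ at some length, $F\ge F^0$ at all greater lengths. The totals agree, so $\sum_zzF(z)\ge\sum_zzF^0(z)$. The other case is symmetric. ∎

**Proposition 3.** *A quasi-parallel network is immune if (S) holds, or if every block has two paths.*

*Proof.* Take WE at $X<X'$, with prices $\theta,\theta'$.

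If $\theta'<\theta$, then $M'_e\ge M_e$ by (b), which forces $M_e<\bar M$. So (S) fails, every block has two paths, and $\theta'<\theta\le\Lambda(0)<\theta_g$. Part (a) applies.

If $\theta\le\theta'$ and both are strictly on the same side of $\theta_g$, part (a) applies again.

Otherwise $\theta\le\theta_g\le\theta'$, so $M_e\le M^*\le M'_e$. Then (c) gives $M'_g\le M^0-M^*\le M_g$. ∎

Note that $M_g=M^0-M^*$ at every WE with $\theta=\theta_g$. While the price stays at parity, additional EV save no fuel.

### C. An obstruction present in all other networks

A *sweep* is a line segment of positive cost vectors $c(t)$ along which $\Pi(c(t))$ is a vertex, except at finitely many interior times when it is an edge. At each such time the optimal vertex jumps by a vector $u$, called a *step*. Every step has a negative scalar product with the direction of the sweep.

A generic segment is a sweep, since it misses the normal cones of codimension at least two. By (3), the change of any block's cheapest path at a step is parallel to that step. By the sign condition, it is a nonnegative multiple of it.

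**Proposition 4.** *If the network is not quasi-parallel, some sweep has two different steps $u,v$ and an arc $a$ with $u_av_a>0$. With one O-D pair, the costs of arcs on directed cycles can be kept constant along this sweep.*

*Proof.* It suffices to find a segment of positive costs and an arc $a$ with one of two patterns:

- (P1) at four successive points, a block alternately prefers to use $a$ and to avoid it;
- (P2) at three successive points, $a$ is used by both of two blocks, by exactly one, and by neither.

All preferences are meant strictly, so the patterns survive a generic perturbation. Each gives two steps that change the flow on $a$ in the same direction.

For (P1), we may give arbitrary real costs to the arcs that lie on no cycle of the block. To see this, number the strong components of the block in topological order, and let $\pi_b$ be the increase of this number along arc $b$. Adding a large multiple of $\pi$ makes these costs positive, and adds the same amount to every path of the block.

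*Case 1: some block contains a directed cycle.* Let $S$ be a strong component of the block that contains a cycle. It contains neither terminal. Let $I$ be the set of heads of arcs entering $S$, and $O$ the set of tails of arcs leaving it. A path of the block that meets $S$ does so in one subpath from $I$ to $O$.

Suppose a node $z$ lies on all $I$–$O$ paths in $S$. Call another node of $S$ *late* if it reaches $O$ within $S\setminus\{z\}$. On each $I$–$O$ path, the late nodes are exactly those after $z$. Every arc of $S$ lies on such a path, so arcs of $S$ leaving $z$ or a late node end at late nodes. Then $z$ lies on no cycle, a contradiction.

By Menger's theorem, $S$ therefore has two node-disjoint $I$–$O$ paths, from $i_1$ to $o_1$ and from $i_2$ to $o_2$. Choose generic costs that are tiny and positive on these paths and close to 1 elsewhere. The distances $\delta_{jk}$ from $i_j$ to $o_k$ satisfy
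$$2\gamma:=\delta_{12}+\delta_{21}-\delta_{11}-\delta_{22}>0 .$$

Pick an arc entering $S$ at each $i_j$ and an arc $a_k$ leaving $S$ at each $o_k$. Give these four arcs very negative costs. The only candidates for the cheapest path are then four paths, with costs $c_{jk}=p_j+\delta_{jk}+q_k$, where $p_j$ and $q_k$ can be adjusted freely through these arcs. Up to a common constant, we may take
$$(c_{12},c_{11},c_{22},c_{21})=(\gamma+2t,\ t,\ 0,\ \gamma-t),\qquad -2\gamma\le t\le2\gamma .$$
The four paths are cheapest in the order listed, so $a_1$ shows pattern (P1).

With one O-D pair, the blocks are arc-disjoint and every cycle lies in one block. This segment is then already a sweep, with constant costs on cycles. If there is no cycle, the last claim of the proposition is vacuous.

*Case 2: an acyclic block has an arc $a$ used by two paths and avoided by two paths.* Let $K_1$ and $K_0$ be the convex hulls of the paths that use and avoid $a$, with coordinate $a$ deleted. Put
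$$\varphi(c)=\min_{y\in K_0}c\cdot y-\min_{y\in K_1}c\cdot y .$$
The block uses $a$ if $c_a<\varphi(c)$ and avoids it if $c_a>\varphi(c)$.

Suppose $\varphi$ is concave. Being homogeneous and piecewise linear, it equals $\min_{y\in K}c\cdot y$ for a polytope $K$, and then $K_0=K_1+K$. Let $U\ne\emptyset$ be the set of coordinates that are not constant on $K_1$. In these coordinates $K_1$ already has range $[0,1]$, so $K$ vanishes there. Thus $K_0$ is the product of $K_1|_U$ and a polytope in the other coordinates. It follows that $(r\cap U)\cup(r'\setminus U)$ is a path of the block for all paths $r,r'$.

Apply this to two disjoint paths $A,B$. The resulting path is $A$ or $B$.

- If it is $A$, then $A\subseteq U$. For $r\ni a$, the path $A\cup(r\setminus U)$ strictly contains $A$.
- If it is $B$, then $B\cap U=\emptyset$. For $r$ meeting $U$, the path $(r\cap U)\cup B$ strictly contains $B$.

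Both are impossible. So $\varphi$ is not concave. Exchanging $K_0$ and $K_1$ shows that it is not convex.

Now $\varphi$ is linear on the chambers of a finite hyperplane arrangement. It bends upward across some wall and downward across another. These walls can be chosen in different hyperplanes: otherwise all bends would lie in one hyperplane, and $\varphi$ would be convex or concave. A line through generic points of the two walls crosses both transversally.

Along this line, $\varphi$ has two consecutive bends of opposite type. The slope between them is larger than both neighbouring slopes, or smaller than both. Let $c_a$ vary affinely along the line, meeting $\varphi$ at the middle of that piece, with a slope shifted slightly toward the neighbouring slopes. Then $\varphi-c_a$ changes sign three times, which is (P1).

*Case 3: distinct blocks $H,H'$ share an arc.* Take $A_0\in H$ and $B\in H'$ with a common arc. Choose rationally independent positive costs $c$ that are tiny on $B$, close to 1 on $A_0\setminus B$, and huge elsewhere. Then $B$ is the cheapest path of $H'$. The cheapest path $A$ of $H$ lies in $A_0\cup B$. It shares an arc with $B$, because $A_0\setminus B$ contains no path of $H$.

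The blocks have different terminal pairs, so $A\ne B$. Take a maximal common subpath with at least one arc. After exchanging the blocks or reversing all arcs if necessary, its first node $z$ is interior to $A$. Let $a$ be its first arc and $b$ the preceding arc of $A$. Then $b\notin B$.

Define the *margin* of a block as its least cost avoiding $a$ minus its least cost using $a$. Add $\mu\ge0$ to every arc leaving $z$. This does not change comparisons between paths through $z$. So the margin of $H$ first vanishes at $\mu_H=c\cdot(A'-A)>0$, where $A'$ is its cheapest path avoiding $z$. Likewise the margin of $H'$ first vanishes at $\mu_{H'}=c\cdot(B'-B)>0$, where $B'$ is its cheapest path avoiding $z$. Put $\mu_{H'}=\infty$ if there is no such path.

The vectors $A'-A$ and $B'-B$ differ at $b$, so $\mu_H\ne\mu_{H'}$. Just before the smaller value, the two margins are positive and unequal. Raising $c_a$ alone from there gives (P2). ∎

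### D. Paradoxes and the classification

The two constructions below share a calibration step. Fix $X_0\in(0,1)$. Let $E^e,E^g$ be edges of $\Pi$, with midpoints $y^e,y^g$ and directions $u,v$. Suppose that positive vectors $l,w$ satisfy
$$E^e=\Pi(w+\theta_0l),\qquad E^g=\Pi(w+\theta_gl),\qquad\text{where }\theta_0=\Lambda(X_0\,l\cdot y^e).\tag{5}$$
Put $x^0=X_0y^e+(1-X_0)y^g$ and
$$\tau d_b(x_b)=w_b+s_b\big(x_b^\beta-(x_b^0)^\beta\big).$$
For small $s_b>0$, these travel times have the form (1).

Consider the flows
$$x_e=Xy^e+pu,\qquad x_g=(1-X)y^g+qv.\tag{6}$$
Near $(X,p,q)=(X_0,0,0)$, all vertices outside $E^e$ remain suboptimal for EV, and all vertices outside $E^g$ remain suboptimal for GV. So (6) is a WE exactly when
$$u\cdot\big(\tau d(x)+\Lambda(M_e)l\big)=0,\qquad v\cdot\big(\tau d(x)+\theta_gl\big)=0 .$$

Write $\langle\xi,\zeta\rangle=\sum_b\beta s_b(x_b^0)^{\beta-1}\xi_b\zeta_b$ and $\Lambda'_0=\Lambda'(X_0\,l\cdot y^e)$. With dots denoting derivatives in $X$, and $\dot x=y^e-y^g+\dot pu+\dot qv$, the linearized equations are
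$$\langle u,\dot x\rangle+\Lambda'_0\,(l\cdot u)\,(l\cdot y^e+\dot p\;l\cdot u)=0,\qquad\langle v,\dot x\rangle=0.\tag{7}$$
If this system in $(\dot p,\dot q)$ is nonsingular, the implicit function theorem gives a locally unique $C^1$ branch of WE, with
$$\dot M_g=-l\cdot y^g+\dot q\;l\cdot v.\tag{8}$$

**Proposition 5.** *A network that is not quasi-parallel has a paradox at every $X_0\in(0,1)$. If it is acyclic or has one O-D pair, the paradox can be taken below parity.*

*Proof.* Take the sweep of Prop. 4. Let $v$ be the earlier step, at cost $c^g$, and $u$ the later one, at cost $c^e$. Put $E^g=\Pi(c^g)$ and $E^e=\Pi(c^e)$. Then $u\cdot c^e=v\cdot c^g=0$ and $u\cdot c^g>0>v\cdot c^e$, so
$$R:=-\frac{u_a\,(v\cdot c^e)}{v_a\,(u\cdot c^g)}>0 .$$

We seek positive $l,w$ satisfying (5), with $l\cdot u\ne0$ and $X_0\,l\cdot y>\bar M$ for all $y\in\Pi$. Then $\Lambda'_0>0$, and $M_g$ is unique for shares near $X_0$ by the note after Prop. 1.

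Take $s_a=s$ and $s_b=s^2$ for $b\ne a$. We have $x_a^0>0$ because $u_a\ne0$. Divide the second equation of (7) by $s$ and let $s\to0$. The limit is equivalent to the nonsingular system
$$l\cdot y^e+\dot p\;l\cdot u=0,\qquad \dot x_a=0 .$$
So (7) is nonsingular for small $s$, and $\dot M_g$ tends to
$$\Gamma=\frac{u_a\,(l\cdot v)}{v_a\,(l\cdot u)}\;l\cdot y^e-l\cdot y^g+\frac{l\cdot v}{v_a}\,(y^g_a-y^e_a).\tag{9}$$
It remains to choose such $l,w$ with $\Gamma>0$.

*Any network.* Put
$$l=\kappa(c^e-\varepsilon c^g),\qquad w=\kappa(\varepsilon\theta_0c^g-\theta_gc^e).$$
Then $w+\theta_0l=\kappa(\theta_0-\theta_g)c^e$ and $w+\theta_gl=\kappa\varepsilon(\theta_0-\theta_g)c^g$. The coefficient of $l\cdot y^e$ in (9) is $R/\varepsilon$. Hence $l>0$ and $\Gamma>0$ for small $\varepsilon$, independently of $\kappa$. As $\kappa\to\infty$, we have $\theta_0\to\infty$, and all the other requirements hold.

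*Below parity.* Define $\pi$ as in Prop. 4, now for the whole graph. It is positive on arcs outside cycles and zero on the others. In both cases under consideration, $\pi\cdot y$ is a positive constant on $\Pi$, which we normalize to 1. Choose $\kappa$ with $\bar M<X_0\kappa<M^*$, and put
$$l=\kappa\pi+\varepsilon(c^g-c^e),\qquad w=\pi+\varepsilon(\theta_gc^e-\theta_0c^g).$$
For small $\varepsilon$, all feasible $M_e$ at $X_0$ lie in $(\bar M,M^*)$, so $\theta_0<\theta_g$. Up to multiples of $\pi$, the vectors $w+\theta_0l$ and $w+\theta_gl$ are $\varepsilon(\theta_g-\theta_0)c^e$ and $\varepsilon(\theta_g-\theta_0)c^g$. This gives (5). The coefficient of $l\cdot y^e$ in (9) is now $R$.

If the network is acyclic, first rescale $c^e$ so that $R>1$. Then $l,w>0$ for small $\varepsilon$, and $\Gamma\to(R-1)\kappa>0$ as $\varepsilon\to0$.

With one O-D pair, take $c^e=c^g$ on cycles. Reversing the sweep replaces $R$ by $1/R$, so assume $R\ge1$. Here $y^e_a=y^g_a=1/2$, and therefore
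$$\Gamma\ge l\cdot(y^e-y^g)=\varepsilon\,(c^g-c^e)\cdot(y^e-y^g)>0 .$$
The last inequality holds because $y^e$ minimizes $c^e$, $y^g$ minimizes $c^g$, and $y^e\notin E^g$. Finally, multiply $c^g$ by a factor slightly above 1. This makes $l$ positive on cycles as well, and preserves (5) and all strict inequalities. ∎

**Proposition 6.** *Suppose (S) fails. A quasi-parallel network with a block of at least three paths has a paradox below parity at every $X_0\in(0,1)$.*

*Proof.* Private arcs allow us to prescribe the lengths and time costs of the paths of each block independently. Give three paths $r_1,r_2,r_3$ of one block the lengths and time costs
$$(\kappa,\ 2\kappa,\ 2\kappa+\delta)\qquad\text{and}\qquad(1+\theta_g\kappa,\ 1,\ 1-\theta_0\delta).$$
Make its other paths, and all but one path of every other block, too slow to be used. Take all lengths so small that $M_e\le\bar M/2$ always. On this range $\Lambda'<0$ and $\Lambda\le\Lambda(0)<\theta_g$. Then (5) holds with $u=r_3-r_2$ and $v=r_2-r_1$.

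Set all $s_b=\delta^{3/2}$. The form $\langle\cdot,\cdot\rangle_0=\delta^{-3/2}\langle\cdot,\cdot\rangle$ does not depend on $\delta$. Put $(P,Q)=\sqrt\delta\,(\dot p,\dot q)$. Dividing (7) by $\delta$ and letting $\delta\to0$ gives
$$\langle u,Pu+Qv\rangle_0=|\Lambda'_0|\;l\cdot y^e>0,\qquad\langle v,Pu+Qv\rangle_0=0 .$$
The private arcs make this Gram system positive definite, so $P>0$. Moreover $u_bv_b\le0$ on all arcs, strictly on a private arc of $r_2$. Hence $\langle u,v\rangle_0<0$ and $Q>0$. By (8), $\dot M_g\to+\infty$.

It remains to exclude other WE. Congestion terms are $O(\delta^{3/2})$. Apart from them, GV prefer $r_2$ to $r_3$ by $(\theta_g-\theta_0)\delta$, and EV prefer $r_2$ to $r_1$ by at least $(\theta_g-\Lambda(0))\kappa$. So for small $\delta$, every WE has the form (6).

At $X_0$, compare any WE with the one where $p=q=0$. In (2), keep only a private arc $b$ of $r_3$, and use $(\xi^\beta-\xi_0^\beta)(\xi-\xi_0)\ge\xi_0^{\beta-1}(\xi-\xi_0)^2$ for $\xi,\xi_0\ge0$. This gives
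$$\delta^{3/2}(x_b^0)^{\beta-1}p^2\le\delta^2p^2\max_{[0,\bar M/2]}|\Lambda'| .$$
For small $\delta$ it forces $p=0$, and then (2) gives $q=0$. By compactness, all WE at nearby shares are close to this one, so they lie on the branch. ∎

Props. 3, 5 and 6 together give the main result.

**Proposition 7 (Classification).** *In the untolled game under (A):*

- *if (S) holds, a network is immune if and only if it is quasi-parallel;*
- *if (S) fails, a network is immune if and only if it is quasi-parallel and every block has exactly two paths.*

*A network that is not immune has a paradox at every share $X_0\in(0,1)$.*

Note that the topology with three parallel roads is immune exactly when (S) holds. This condition, introduced in [1] to study uniqueness, is thus also the exact condition for electrification never to increase fuel consumption on that topology. According to [1], it holds on only 34% of the days in a Texan dataset with two time slots.

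### E. Size of the paradox

**Proposition 8.** *Fix $0\le X<X'<1$ and $\rho>1$. If every route is at most $\rho$ times as long as the shortest route of its O-D pair, then any WE at these shares satisfy*
$$\frac{M'_g}{M_g}\le\rho\,\frac{1-X'}{1-X}.$$
*For every integer $N>1/(X'-X)$, this bound is approached on an acyclic network with one O-D pair and $4N$ arcs, with $M_g$ unique at both shares.*

*Proof.* The bound follows by comparing each GV route with the shortest route of its pair.

For tightness, we add a bypass to a variant of Roughgarden's Braess graphs [12]. Take $N$ *bridge* arcs. Join the origin to the tail of each bridge, and its head to the destination. Join the head of bridge $j$ to the tail of bridge $j+1$ by a *link*. Add a direct *bypass* from the origin to the destination.

Let $r_{jk}$ be the route through bridges $j,\dots,k$. Choose positive arc lengths so that $r_{jk}$ has length
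$$\kappa\Big(1+(\rho-1)\frac{k-j}{N-1}\Big),$$
and give the bypass length $\kappa\rho'$, with $1<\rho'<\rho$. Take $\kappa\rho<M^*$, so that the EV price stays uniformly below $\theta_g$.

Fix $\bar x$ with $X+1/N<\bar x<X'$. Let $\pi$ be a vector of node-potential differences with $\pi>\theta_gl$. Set $\tau d_b(x_b)=\pi_b-\theta_gl_b+\epsilon_b(x_b)$, where
$$\epsilon_b(x_b)=\begin{cases}s(x_b^\beta-\bar x^\beta)&\text{on bridges},\\ 2s+s^2x_b^\beta&\text{on links},\\ s^2x_b^\beta&\text{elsewhere}.\end{cases}$$
For small $s>0$ these travel times have the form (1).

Up to a constant, the EV cost of route $r$ is $-(\theta_g-\theta)l_r+O(s)$. So all EV take the longest route $r_{1N}$. Up to a constant, the GV cost is $\sum_{b\in r}\epsilon_b$. Each further link and bridge add at least $s$, so GV use only the routes $r_{jj}$ and the bypass.

At share $X$, some bridge carries at most $X+1/N<\bar x$, so no GV takes the bypass. At share $X'$, every bridge carries more than $\bar x$, so all GV take it. The ratio is $\rho'(1-X')/(1-X)$, and we let $\rho'\to\rho$. ∎

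In particular, starting from a fleet without EV, an arbitrarily small EV share can multiply fuel consumption by almost $\rho$.

## V. Numerical results

### A. A paradox created by the price

The construction of Prop. 8 does not need the price feedback. On the following network, the feedback is the cause of the paradox. A bridge $b$ leaves the origin and is followed by two parallel arcs to the destination, giving routes 1 and 3. Routes 2 and 4 are direct arcs. This five-arc network is not quasi-parallel.

**Proposition 9.** *On this network, at any fixed price $\theta\ne\theta_g$, states at shares $X<X'$ satisfy $M'_g\le M_g$.*

*Proof.* Suppose first that total route flows are unchanged. The GV occupy the shortest routes if $\theta<\theta_g$ and the longest if $\theta>\theta_g$, so the claim follows.

Otherwise, let $\Delta_r$ be the change in the time cost of route $r$, and $\Delta^s$ the change in the least cost of class $s$. If class $s$ gains flow on $r$, then $\Delta_r\le\Delta^s$. If it loses flow on $r$, then $\Delta_r\ge\Delta^s$.

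Let $m$ be the least $\Delta_r$ among routes that lose total flow. Every route $r$ that gains total flow has $\Delta_r>m$. Indeed, if $r$ uses $b$ and the flow on $b$ does not rise, compare $r$ with the other route through $b$. In all other cases $\Delta_r>0$, while some route loses flow on all its arcs.

Let class $s$ lose flow on a route attaining $m$, so that $\Delta^s\le m$. A class $s'$ that gains flow on a gaining route has $\Delta^{s'}>m$, so $s'\ne s$. If $s$ gained flow on a route $r$, then $\Delta_r\le m<\Delta^{s'}$, so $s'$ would not lose flow there. Route $r$ would then gain total flow, contradicting $\Delta_r\le m$. So $s$ gains flow nowhere, and must be the GV class. ∎

### B. An explicit instance

Take the following values from [1]:

- two slots with loads $16.7$ and $25.6$ kWh, $n=2$ and $\eta_t=0.01$ €/kWh²;
- $m_e=0.2$ kWh/km, $m_g=0.06$ L/km and $\lambda_g=1.5$ €/L;
- $\tau=10$ €/h, $\alpha=2$ and $\beta=4$.

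Conditions (A) and (S) hold, $\theta_g=0.09$ €/km, and $\Lambda(45)=0.0513$ €/km.

Let the bridge have length 5 km, free-flow time 0.1 h and capacity 0.45. The other arcs have constant travel times. They are chosen to give the following values when $x_b=0.45$ and $M_e=45$.

| Route | Length (km) | Time (h) | GV cost (€) | EV cost (€) |
|---|---|---|---|---|
| 1 (bridge) | 30 | 1.38 | **16.5** | 15.339 |
| 2 | 70 | 1.02 | **16.5** | 13.791 |
| 3 (bridge) | 80 | 0.9513 | 16.713 | **13.617** |
| 4 | 90 | 0.9 | 17.1 | **13.617** |

For $0.5\le X\le0.55$, put $p=9(X-0.5)$. Send GV flows $0.45-p$ and $0.55-X+p$ on routes 1 and 2, and EV flows $p$ and $X-p$ on routes 3 and 4. Then $x_b=0.45$ and $M_e=45$, so this is a WE. By (2), every WE has these two values, and they determine the flows. Hence
$$M_g=290X-128 .$$

As the EV share goes from 50% to 55%, $M_g$ goes from 17 to 31.5. Total fuel consumption rises by 85%, while the charging need, the charging price and all route travel times stay unchanged. By compactness and uniqueness, large finite capacities on the other four arcs give values arbitrarily close to these. The instance is tuned to show the mechanism, and says nothing about how often it occurs in practice.

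## VI. Conclusion

In the untolled game with a cheaper first EV, fuel consumption is guaranteed not to rise with the EV share only on quasi-parallel networks. On those networks, the smoothness condition of [1] is exactly what is needed as soon as a block offers three paths. Over all networks, the worst-case increase is limited only by the lengths of the available detours.

Three questions are left open. For networks that have both cycles and several O-D pairs, the general construction uses a charging price above parity, and we have not determined which of them have a paradox below parity. The immune networks under a flat price form a larger class, which is not characterized here. Finally, class-specific tolls break the sorting of vehicles by route length and would need their own classification.
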